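\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[lem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Ev}{\mathsf{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textsc{The optimal growth condition for controllability to trajectories of
semilinear heat equations driven by an arbitrary measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on a bounded smooth domain, with bounded controls on a
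nonempty open subset that is not dense. A pointwise, locally Lipschitz nonlinearity is
integrated against a Stieltjes measure $\dd h(t)$. It grows at most like
$|z|\,\ell(\log|z|)$, where $\ell$ is locally Lipschitz and $\ell(s)/s$ is
nondecreasing. We prove that the system is exactly controllable from bounded data to
bounded trajectories, for every nondecreasing $h$ and every such nonlinearity, if and
only if
\[
\int_1^\infty\frac{\dd s}{s^{2/3}\,\ell(s)^{1/3}}=\infty .
\]
For the growth $|z|\log|z|\,(\log\log|z|)^\gamma$ this means $\gamma\le3$. The positive
part needs no smallness condition and allows a bounded, compact and continuous nonlocal
initial term. The negative part uses a pure jump function $h$.
\end{abstract}

\noindent\textbf{\textit{Mathematical Subject Classification:}} 26A42, 34A38, 35B60,
35K58, 93B05.

\section{Introduction}

In a measure differential equation, part of the dynamics is integrated against a
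Stieltjes measure $\dd h$. The jumps of $h$ act as impulses. They may accumulate, as
along a Zeno trajectory, or be dense, and $h$ may also have a singular continuous part.
A controller acting in ordinary time may therefore have no interval on which it is left
undisturbed. The basic question is how strong the measure driven term can be before
control is lost.

Cao and Sun \cite{CS} gave sufficient conditions for the exact controllability of such
systems under nonlocal initial conditions. Niang, Ly, Ndiaye and Diop \cite{NLND}
extended them to the nonautonomous system with memory
\begin{equation}\label{ref}
\left\{\begin{aligned}
&\dd\zeta(t)=\Big[\mathcal A(t)\zeta(t)+\int_0^t\Gamma(t,s)\zeta(s)\,\dd s
+\mathcal Vu(t)\Big]\dd t+\delta(t,\zeta(t))\,\dd h(t),\\
&\zeta(0)+g(\zeta)=\zeta_0 .
\end{aligned}\right.
\end{equation}
They assume exact controllability of the linear part, a growth bound of linear type on
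$\delta$, and two smallness conditions involving $\dd h$. Their application is an
equation of heat type with a pointwise nonlinearity and accumulating jumps.

For the heat equation the question has to be posed differently. The semigroup is compact,
so arbitrary final states cannot be reached \cite{Tri}. The appropriate goal is to reach
every uncontrolled trajectory exactly, with a control confined to a small region
\cite{FI,LR}. A memory term can destroy this property already for linear equations
\cite{GI}, so we leave it out. We consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dd\zeta=\big[\Delta\zeta+\one_\omega u\big]\dd t+\delta(t,x,\zeta)\,\dd h(t)
&&\text{in }I\times\Omega,\\
&\zeta=0&&\text{on }I\times\partial\Omega,\\
&\zeta(0)+g(\zeta)=\zeta_0 .
\end{aligned}\right.
\end{equation}
Here $I=[0,a]$ with $a>0$, $\Omega\subset\mathbb R^n$ is a bounded connected open set
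with smooth boundary, $\omega\subset\Omega$ is open and nonempty, and $h:I\to\mathbb R$
is nondecreasing and left continuous. Data, controls and solutions are real and bounded.

When $h(t)=t$ and $g=0$, the admissible growth of $\delta$ has a long history. Barbu
\cite{Bar} and Fern\'andez-Cara and Zuazua \cite{FZ} treated the growth
$o(|z|\log^{3/2}|z|)$, and \cite{FZ} contains counterexamples of order $|z|\log^p|z|$ for
each $p>2$. For model nonlinearities, the exponent $3/2$ was recently passed in
\cite{New1}, and $p=2$ was reached in \cite{New2}. To our knowledge there is no
corresponding result for a general $h$, even for linear $\delta$.

We assume that $\delta$ is locally Lipschitz in $z$ and that
$|\delta|\le C(1+|z|)\,\ell(\log(e+|z|))$, where $\ell$ is locally Lipschitz and
$\ell(s)/s$ is nondecreasing. Our results are the following.
\begin{enumerate}
\item If $\int_1^\infty s^{-2/3}\ell(s)^{-1/3}\dd s=\infty$, then \eqref{sys} is
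controllable to trajectories for every $h$, $a$ and $\omega$, and every bounded, compact
and continuous $g$. Nothing is assumed small. The growth $|z|\log|z|(\log\log|z|)^3$ is
allowed, although it can make uncontrolled solutions blow up.
\item If the integral converges, there are a pure jump function $h$ and an autonomous
$\delta$ of the same growth for which, with $g=0$, null controllability fails from every
$\omega$ that is not dense. All solutions of this example are global. So $\log\log$
cannot be raised to any power above $3$, and no exponent $p>1$ in $|z|\log^p|z|$ works for
all $h$.
\item Both statements come from criteria for an individual $h$. For an explicit family of
functions $h_p$, $p>1$, with dense jumps, the two criteria meet, and the critical growth in
the scale $|z|\log^\beta|z|$ is $\beta=p$.
\end{enumerate}

The idea of the proof is as follows. At amplitude $e^\lambda$, the obstacles are the
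concentrations of $\dd h$ of mass about $1/\ell(\lambda)$ or more. In a time window of
length $\tau$ without obstacles, the support of a fictitious impulse control can be moved a
distance of order $\sqrt{\lambda\tau}$. We start with an impulse on almost all of $\Omega$
and move it into $\omega$ by many such steps, at amplitudes $\exp(2^j)$. If level $j$ has
$N_j$ obstacles, the available distance is $\sum(2^j/N_j)^{1/2}$, while the finiteness of
$\dd h$ gives $\sum N_j/\ell(2^j)<\infty$. H\"older's inequality then produces the
exponent $1/3$.

Several tools are borrowed. Gaussian weights and the Hermite operator in parabolic unique
continuation go back to Poon \cite{Poon} and Escauriaza \cite{Esc}, and estimates at one
time are found in \cite{EFV,PW}. Potentials in $L^1_tL^\infty_x$ were treated by
Escauriaza and Vega \cite{EV} and by Koch and Tataru \cite{KT}, who also use convex weights
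to localize in time. Lemma~\ref{local} is a version of these ideas for measures. The
duality between one-time estimates and impulse controls appears in \cite{PWX}, and the
telescoping argument in \cite{Mil,PW}. The counterexample rests on an interior bound
analogous to that of Keller and Osserman \cite{Kel,Oss}.

Section~\ref{s2} contains the linear estimates and the definitions. The main results are
stated and proved in Section~\ref{s3}. Section~\ref{s4} applies them to explicit driving
functions.

\section{Preliminaries}\label{s2}

\subsection{Linear measure driven equations}

Let $\X=L^2(\Omega)$, with norm $\|\cdot\|$. Let $\mu$ be the measure on $[0,a)$ with
$\mu([s,t))=h(t)-h(s)$, extended by zero to $\mathbb R$. We call $t$ a \emph{continuity
point} if $\mu(\{t\})=0$. Intervals may be reduced to a point.

The Dirichlet heat semigroup $\Sg(t)$ is positive, is compact on $\X$ for $t>0$, and has a
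kernel dominated by the Gaussian. Hence it is contractive on every $L^p$, and
\begin{equation}\label{gauss}
\|\Sg(t)f\|_\infty\le t^{-n/4}\|f\|,\qquad
\|\one_E\Sg(t)\one_{E'}\|_{L^p\to L^p}\le2^{n/2}e^{-\dist(E,E')^2/(8t)}
\quad(1\le p\le\infty).
\end{equation}
For a Lipschitz function $\phi$, the energy identity gives
\begin{equation}\label{davies}
\|e^\phi\Sg(t)f\|\le e^{t\|\nabla\phi\|_\infty^2}\|e^\phi f\|.
\end{equation}

Let $m$ be a finite measure and $F\in L^1(m;\X)$. We say that $y$ \emph{has source}
$F\,\dd m$ if
\[
y(t)=\Sg(t)y(0)+\int_{[0,t)}\Sg(t-s)F(s)\,\dd m(s).
\]
Such a function is regulated and left continuous, with $y(t^+)=y(t)+m(\{t\})F(t)$. It
solves $\partial_ty-\Delta y=F\,\dd m$ in distributions, and Minkowski's inequality gives
\begin{equation}\label{energy}
\|\nabla y\|_{L^2_tL^2_x}\le\|y(0)\|+\int\|F\|\,\dd m .
\end{equation}
An \emph{impulse} $f$ at time $s$ is the source $f$ times the unit mass at $s$.

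Let $V(t,x)$ be a Borel function with $|V|\le L$, where $L>0$. The evolution family of
$\dd y=\Delta y\,\dd t+Vy\,\dd\mu$ is
\[
\Ev(t,s)=\Sg(t-s)+\sum_{k\ge1}\int_{s\le r_1<\dots<r_k<t}
\Sg(t-r_k)V(r_k)\Sg(r_k-r_{k-1})\cdots V(r_1)\Sg(r_1-s)\,\dd\mu^{\otimes k}.
\]
The $k$th simplex has measure at most $\mu([s,t))^k/k!$. The series therefore converges,
and
\begin{equation}\label{dom}
\Ev(t,r)\Ev(r,s)=\Ev(t,s),\qquad|\Ev(t,s)f|\le e^{L\mu([s,t))}\,\Sg(t-s)|f| .
\end{equation}

\begin{definition}
Let $\nu$ be a finite measure on $[0,T)$. A \emph{$\nu$-solution} on $[0,T]$ is a function
$\varphi$ with source $V\varphi\,\dd\nu$ for some Borel function $|V|\le1$.
\end{definition}

\begin{remark}\label{adj}
Let $s<t$, with $s$ a continuity point, and let $\nu$ be the image of $L\mu|_{(s,t)}$
under $r\mapsto t-r$. Transposing the series shows that for each $\varphi_0\in\X$ there is
a $\nu$-solution $\varphi$ on $[0,t-s]$ with $\varphi(0)=\varphi_0$ and
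$\varphi(t-r)=\Ev(t,r)^*\varphi_0$ at all continuity points $r\in[s,t]$.
\end{remark}

\subsection{Propagation of smallness at one time}

\begin{lem}\label{green}
Let $H\ge0$ be self-adjoint on a Hilbert space, let $F$ be integrable for a finite measure
$m$, and let
$v(s)=e^{-sH}v(0)+\int_{[0,s)}e^{-(s-r)H}F(r)\,\dd m(r)$ for $0\le s\le s_1$. If
$\beta(s)=\kappa^2s^2$, then
\[
e^{\beta(s)}\|v(s)\|\le\|v(0)\|+e^{\beta(s_1)}\|v(s_1)\|
+\int_{[0,s_1)}e^{\beta(r)-\kappa^2(r-s)^2}\|F(r)\|\,\dd m(r).
\]
\end{lem}

\begin{proof}
Fix $s$ and let $P=\one_{[0,\beta'(s)]}(H)$. For $(1-P)v(s)$ we use the defining formula.
For $Pv(s)$ we use
\[
Pv(s)=e^{(s_1-s)H}Pv(s_1)-\int_{[s,s_1)}e^{(r-s)H}PF(r)\,\dd m(r).
\]
In both formulas, the operator applied to the datum at time $r$ has norm at most
$e^{\beta'(s)(r-s)}$. Finally, $\beta(s)+\beta'(s)(r-s)=\beta(r)-\kappa^2(r-s)^2$.
\end{proof}

In the next lemma the total mass of $\nu$ may be large. Only its mass on much shorter
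intervals has to be small.

\begin{lem}\label{local}
There are $\varepsilon_0\in(0,\frac12]$ and $\lambda_0\ge1$, depending at most on $n$, with
the following property. Let $\lambda\ge\lambda_0$, $B(x_0,144w)\subset\Omega$ and
$\tau=w^2/\lambda$. Assume that $\nu(J)\le\varepsilon_0$ for every interval
$J\subset[0,\tau]$ with $|J|\le\tau/\sqrt\lambda$. Then every $\nu$-solution on $[0,\tau]$
satisfies
\[
\|\varphi(\tau)\|_{L^2(B(x_0,2w))}\le e^{650\lambda}\|\varphi(\tau)\|_{L^2(B(x_0,w))}
+e^{-9\lambda}\|\varphi(0)\|.
\]
\end{lem}

\begin{proof}
The constants below do not depend on $\Omega$. By parabolic scaling and homogeneity we may
take $x_0=0$, $w=1$, $\tau=1/\lambda$ and $\|\varphi(0)\|=1$. Write $B_r=B(0,r)$. The
total mass of $\nu$ is at most $\sqrt\lambda$. By \eqref{dom} and \eqref{energy},
\begin{equation}\label{rough}
\sup_t\|\varphi(t)\|+\|\nabla\varphi\|_{L^2_tL^2_x}\le Ce^{2\sqrt\lambda}.
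\end{equation}

Put $M=72$, $\rho=\tau/(M^2-1)$ and $\varrho(t)=\tau+\rho-t$. The new time
$s=\log(M^2\rho/\varrho(t))$ runs over $[0,s_1]$, where $s_1=2\log M$. For
$f\in L^2(\mathbb R^n)$ set
\[
(T_tf)(\xi)=\varrho^{n/4}e^{-|\xi|^2/8}f(\sqrt\varrho\,\xi),\qquad
H=-\Delta_\xi+|\xi|^2/16 .
\]
Then $\|T_tf\|=\|e^{-|x|^2/(8\varrho)}f\|$. Direct differentiation shows that
$T_te^{(t-t')\Delta}=e^{-(s-s')H}T_{t'}$, where $e^{t\Delta}$ is the heat semigroup of
$\mathbb R^n$.

Choose $\chi\in C_c^\infty(B_{2M})$ with $0\le\chi\le1$ and $\chi=1$ on $B_M$. On
$\mathbb R^n$, the function $\chi\varphi$ has source
\[
V\chi\varphi\,\dd\nu-(2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi)\,\dd t .
\]
We apply Lemma~\ref{green} to $v(s)=T_t(\chi\varphi(t))$, with
\[
\beta_1=\frac1{8\rho}=\frac{5183}{8}\lambda,\qquad\kappa=\frac{\sqrt{\beta_1}}{s_1},
\qquad Y=\sup_se^{\beta(s)}\|v(s)\|.
\]
Since $\beta(s_1)=\beta_1$, the term at $s_1$ is at most
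$e^{\beta_1}\|\varphi(\tau)\|_{L^2(B_1)}+\|\varphi(\tau)\|$. For $|x|\ge M$ we have
$|x|^2/(8\varrho)\ge\beta_1\ge\beta(s)$. So the part of the source containing derivatives
of $\chi$ contributes at most $Ce^{2\sqrt\lambda}$, by \eqref{rough}.

An $s$-interval of length $1/\kappa$ corresponds to a $t$-interval of length at most
$M^2\rho/\kappa\le C\tau/\sqrt\lambda$, whose mass is at most $C\varepsilon_0$. Summing the
factor $e^{-\kappa^2(r-s)^2}$ over such intervals, we see that the potential contributes at
most $C\varepsilon_0Y$. We fix $\varepsilon_0$ so that this is at most $Y/2$, and obtain
\[
Y\le2e^{\beta_1}\|\varphi(\tau)\|_{L^2(B_1)}+Ce^{2\sqrt\lambda}.
\]

Let $t'$ correspond to $s=s_1/2$. There $\varrho=M\rho$, $\beta=\beta_1/4$ and
$\tau-t'=1/(73\lambda)$. Moreover $|x|^2/(8\varrho)\le\beta_1/8$ on $B_3$. Hence
$\|\varphi(t')\|_{L^2(B_3)}\le e^{-\beta_1/8}Y$. Splitting $\varphi(t')$ along $B_3$ and
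using \eqref{dom} and \eqref{gauss}, we get
\[
\|\varphi(\tau)\|_{L^2(B_2)}\le e^{\sqrt\lambda-\beta_1/8}\,Y
+Ce^{3\sqrt\lambda-73\lambda/8}.
\]
This gives the claim for large $\lambda$.
\end{proof}

Fix $x_*\in\omega$. Let $\Omega'\Subset\Omega$ be a connected finite union of open balls
with $x_*\in\Omega'$. It can be chosen with $|\Omega\setminus\Omega'|$ as small as we wish.
Choose $w_*>0$ with $B(x_*,2w_*)\subset\omega$ and
$144w_*<\dist(\Omega',\partial\Omega)$. Let $E_r$ be the set of points of $\Omega'$ whose
geodesic distance from $x_*$ in $\Omega'$ is at most $r$, and put
\[
O_r=\{x:\dist(x,E_r)<w_*\},\qquad r\ge0 .
\]
Then $O_0=B(x_*,w_*)$, and there is $r_*$ such that $\Omega'\subset O_r$ for $r\ge r_*$.

\begin{lem}\label{move}
There are $K$ and $\lambda_1$, depending only on $\Omega$, with the following property.
Let $\lambda\ge\lambda_1$, $1/\lambda\le w\le w_*$ and $\tau=w^2/\lambda$. Let $t_0$ be a
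continuity point with $[t_0,t_0+2\tau]\subset I$. Assume that $|V|\le L$ and that
$L\mu(J)\le\varepsilon_0$ for all intervals $J\subset[t_0,t_0+2\tau]$ with
$|J|\le\tau/\sqrt\lambda$. Then, for every $r\ge0$ and every bounded $f$ vanishing outside
$O_{r+w/2}$, there is $f'$ vanishing outside $O_r$ with
\[
\|f'\|_\infty\le e^{K\lambda}\|f\|_\infty,\qquad
\|\Ev(t_0+2\tau,t_0)(f-f')\|_\infty\le e^{-\lambda}\|f\|_\infty .
\]
\end{lem}

\begin{proof}
Let $p\in O_{r+w/2}$. There is $p'\in E_r$ with $|p-p'|<w_*+w/2$. On the segment $[p',p]$
choose $x_0$ with $|x_0-p'|\le w_*-w$ and $|x_0-p|<3w/2$. Then
\[
B(x_0,w)\subset O_r,\qquad B(p,w/2)\subset B(x_0,2w),\qquad B(x_0,144w)\subset\Omega .
\]
The set $O_{r+w/2}$ is covered by at most $Cw^{-n}\le C\lambda^n$ of the balls $B(p,w/2)$.

Let $\varphi_0\in\X$ and $\psi=\Ev(t_0+\tau,t_0)^*\varphi_0$. Remark~\ref{adj} and
Lemma~\ref{local} give
\[
\|\psi\|_{L^1(O_{r+w/2})}\le C\lambda^n\big(e^{650\lambda}\|\psi\|_{L^2(O_r)}
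+e^{-9\lambda}\|\varphi_0\|\big).
\]
We have
$\|\psi\|_{L^2(O_r)}\le e^{660\lambda}\|\psi\|_{L^1(O_r)}+e^{-660\lambda}\|\psi\|_\infty$.
Since $\tau\ge\lambda^{-3}$, \eqref{gauss} and \eqref{dom} give
$\|\psi\|_\infty\le e^{\sqrt\lambda}\lambda^{3n/4}\|\varphi_0\|$. With $K=1311$ and
$\lambda$ large, it follows that
\[
|\langle f,\psi\rangle|\le\|f\|_\infty\big(e^{K\lambda}\|\psi\|_{L^1(O_r)}
+e^{-2\lambda}\|\varphi_0\|\big).
\]
By the Hahn--Banach theorem in $L^1(O_r)\times\X$, there are $f'\in L^\infty(O_r)$ and
$f''\in\X$ such that
\[
\langle f,\psi\rangle=\langle f',\psi\rangle+\langle f'',\varphi_0\rangle
\ \text{ for all }\varphi_0,\qquad
\|f'\|_\infty\le e^{K\lambda}\|f\|_\infty,\qquad\|f''\|\le e^{-2\lambda}\|f\|_\infty .
\]
Thus $\Ev(t_0+\tau,t_0)(f-f')=f''$. It remains to apply $\Ev(t_0+2\tau,t_0+\tau)$, whose
norm from $\X$ to $L^\infty$ is at most $e^{\sqrt\lambda}\lambda^{3n/4}\le e^\lambda$.
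\end{proof}

\subsection{Null controllability with a bounded potential}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}. The form below is
\cite[Lemma~1.3]{FG} with time reversed and the large parameter proportional to $T$.

\begin{lem}[\cite{FI,FG}]\label{FI}
There are a positive function $\alpha\in C^2(\overline\Omega)$ and a constant $C$,
depending only on $\Omega$ and $\omega$, with the following property. Let $0<T\le1$,
$\theta(t)=T/(t(T-t))$ and $\Phi=e^{-\theta\alpha}$. For all
$z\in H^1(0,T;\X)\cap L^2(0,T;H^2\cap H_0^1)$,
\[
\int_0^T\!\!\int_\Omega\Phi^2\big(\theta^{-1}z_t^2+\theta^3z^2\big)
\le C\int_0^T\!\!\int_\Omega\Phi^2(z_t-\Delta z)^2
+C\int_0^T\!\!\int_\omega\Phi^2\theta^3z^2 .
\]
\end{lem}

\begin{lem}\label{null}
Let $L>0$ and $0\le b_1<b_2\le a$, with $b_1$ a continuity point. There is $C_0$ such that,
for all $|V|\le L$ and $f\in\X$, some $u$ with $\|u\|_\infty\le C_0\|f\|$ satisfies
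\[
\Ev(b_2,b_1)f+\int_{b_1}^{b_2}\Ev(b_2,s)\one_\omega u(s)\,\dd s=0 .
\]
\end{lem}

\begin{proof}
\textbf{Step 1:} There are $c_0\in(0,1]$ and $K_0>0$ such that, if $T$ is small and
$m:=\nu([0,T))\le c_0\sqrt T$, every $\nu$-solution satisfies
\begin{equation}\label{hold}
\|\varphi(T)\|\le e^{K_0/T}\|\varphi\|_{L^1((0,T)\times\omega)}+e^{-1/T}\|\varphi(0)\|.
\end{equation}
In this step all constants depend only on $\Omega$ and $\omega$. Put $A=4\max\alpha$ and
fix $\sigma\in(0,\frac18)$ with $\min\alpha\ge2\sigma(A+2)$. Take a smooth function
$0\le\chi(t)\le1$ supported in $(\sigma T,(1-\sigma)T)$, equal to $1$ on
$[2\sigma T,(1-2\sigma)T]$, with $|\chi'|\le C/T$. Then $\Phi\le e^{-(A+2)/T}$ where
$\chi'\ne0$, and $\Phi(T/2)\ge e^{-A/T}$.

Let $\psi=\chi\varphi$, $Y=\sup_t\|\Phi\psi(t)\|$, and
\begin{align*}
p(t)&=\int_{[t-T^2,t)}\Big(1-\frac{t-s}{T^2}\Big)\Sg(t-s)V\psi(s)\,\dd\nu(s),\\
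G(t)&=\frac1{T^2}\int_{[t-T^2,t)}\Sg(t-s)V\psi(s)\,\dd\nu(s).
\end{align*}
By Fubini's theorem, $z=\psi-p$ vanishes at $0$ and has source $(\chi'\varphi+G)\,\dd t$.
It therefore has the regularity required in Lemma~\ref{FI}.

For $T\le\sigma/2$, the functions $\psi,p,G$ vanish outside $[\sigma T,(1-\sigma/2)T]$.
On this interval $\theta$ is comparable to $1/T$ and $|\theta'|\le C/T^2$. By
\eqref{davies}, $\|\Phi(t)\Sg(t-s)f\|\le C\|\Phi(s)f\|$ there whenever $0\le t-s\le T^2$.
Minkowski's inequality gives
\[
\sup_t\|\Phi p\|\le CmY,\qquad\|\Phi p\|_{L^2_tL^2_x}\le CTmY,\qquad
\|\Phi G\|_{L^2_tL^2_x}\le CT^{-1}mY .
\]
Integrating $\frac{\dd}{\dd t}\|\Phi z\|^2$ gives
$\sup_t\|\Phi z\|^2\le CT\iint\Phi^2(\theta^{-1}z_t^2+\theta^3z^2)$. Lemma~\ref{FI} now
yields
\[
Y\le CT^{-1/2}mY+Ce^{-(A+2)/T}\|\varphi(0)\|+CT^{-1}\|\psi\|_{L^2((0,T)\times\omega)} .
\]
For small $c_0$ the first term on the right is absorbed. By \eqref{dom} and \eqref{gauss},
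$\|\varphi(T)\|\le C\|\varphi(T/2)\|\le Ce^{A/T}Y$ and
$\|\psi\|_\infty\le CT^{-n/4}\|\varphi(0)\|$. Also, on $(0,T)\times\omega$,
\[
\|\psi\|_{L^2}\le e^{(A+2)/T}\|\psi\|_{L^1}+e^{-(A+2)/T}\|\psi\|_\infty .
\]
This proves \eqref{hold} with $K_0=2A+3$.

\textbf{Step 2:} Let $\nu$ be the measure of Remark~\ref{adj} for $[b_1,b_2]$. A monotone
function is differentiable almost everywhere, so there is $t_*\in(0,b_2-b_1)$ with
$\nu([t_*,t_*+r))=O(r)$. Put
\[
T_k=T_0\Big(\frac{K_0}{K_0+1}\Big)^k,\qquad s_k=t_*+\sum_{i\ge k}T_i .
\]
If $T_0$ is small, then $s_0<b_2-b_1$ and $\nu([s_{k+1},s_k))\le CT_k\le c_0\sqrt{T_k}$ for
all $k$. By \eqref{hold},
\[
e^{-K_0/T_k}\|\varphi(s_k)\|-e^{-K_0/T_{k+1}}\|\varphi(s_{k+1})\|
\le\|\varphi\|_{L^1((s_{k+1},s_k)\times\omega)} .
\]
Summing and using \eqref{dom}, we get
$\|\varphi(b_2-b_1)\|\le C_0\|\varphi\|_{L^1((0,b_2-b_1)\times\omega)}$, with $C_0$
independent of $V$. Remark~\ref{adj} and the Hahn--Banach theorem give the control.
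\end{proof}

\subsection{Regulated solutions and a fixed point theorem}

Let $\mathcal R_b$ be the space of regulated functions $\zeta:I\to\X$ with
$\|\zeta\|_\infty:=\sup_t\|\zeta(t)\|_\infty<\infty$.

\begin{definition}
Let $u\in L^\infty(I\times\omega)$. A function $\zeta\in\mathcal R_b$ is a \emph{mild
solution} of \eqref{sys} if $\zeta(0)+g(\zeta)=\zeta_0$ and, for all $t\in I$,
\begin{equation}\label{mild}
\zeta(t)=\Sg(t)\zeta(0)+\int_0^t\Sg(t-s)\one_\omega u(s)\,\dd s
+\int_{[0,t)}\Sg(t-s)\delta(s,\cdot,\zeta(s))\,\dd\mu(s).
\end{equation}
A \emph{trajectory} is a function $\bar\zeta\in\mathcal R_b$ that satisfies \eqref{mild}
with $u=0$, with any initial value.
\end{definition}

\begin{definition}
System \eqref{sys} is \emph{controllable to trajectories} if, for every
$\zeta_0\in L^\infty(\Omega)$ and every trajectory $\bar\zeta$, there are
$u\in L^\infty(I\times\omega)$ and a mild solution $\zeta$ with $\zeta(a)=\bar\zeta(a)$.
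\end{definition}

When $\delta(t,x,0)=0$, this includes null controllability.

\begin{lem}[Kakutani--Fan--Glicksberg \cite{Gli}]\label{kak}
Let $\mathcal K$ be a nonempty compact convex subset of a locally convex Hausdorff space. A
set-valued map of $\mathcal K$ into itself with closed graph and nonempty convex values has
a fixed point.
\end{lem}

\section{Main results}\label{s3}

We work under the following hypotheses.
\begin{enumerate}
\item[\textbf{(H1)}] The function $\ell:[1,\infty)\to[1,\infty)$ is locally Lipschitz, and
$\ell(s)/s$ is nondecreasing.
\item[\textbf{(H2)}] The function $\delta:I\times\Omega\times\mathbb R\to\mathbb R$ is Borel
and locally Lipschitz in $z$, uniformly in $(t,x)$. For some constant $C$,
\[
|\delta(t,x,z)|\le C(1+|z|)\,\ell\big(\log(e+|z|)\big).
\]
\item[\textbf{(H3)}] The range of $g:\mathcal R_b\to\X$ is bounded in $L^\infty(\Omega)$ and
relatively compact in $\X$. Moreover $g(\zeta_k)\to g(\zeta)$ in $\X$ whenever
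$\sup_k\|\zeta_k\|_\infty<\infty$ and $\zeta_k(t)\to\zeta(t)$ in $\X$ for every $t$.
\end{enumerate}
We write $\ell_j=\ell(2^j)$, so that $\ell_{j+1}\ge2\ell_j$. The function
\[
\delta_\ell(z)=-\max(z,0)\,\ell\big(\log(e+|z|)\big)
\]
satisfies \textbf{(H2)} and vanishes at $0$.

\begin{theorem}\label{main}
Assume \textbf{(H1)} and consider the condition
\begin{equation}\label{crit}
\int_1^\infty\frac{\dd s}{s^{2/3}\,\ell(s)^{1/3}}=\infty .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{crit} holds, then \eqref{sys} is controllable to trajectories for
every $h$, every $\omega$, and all $\delta,g$ satisfying \textbf{(H2)} and \textbf{(H3)}.
\item[(ii)] If \eqref{crit} fails, there is a pure jump function $h$ such that \eqref{sys}
with $\delta=\delta_\ell$ and $g=0$ is not null controllable from any $\omega$ that is not
dense in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
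A nonnegative $\mu$-integrable factor in front of $\delta$, as in \cite{NLND}, can be
absorbed into $h$. Theorem~\ref{main} also holds for $\mathcal A(t)=c(t)\Delta$ with $c$
continuous and positive on $I$, since the change of time $t\mapsto\int_0^tc$ reduces this
case to \eqref{sys} with another $h$.
\end{remark}

Theorem~\ref{main} will follow from two criteria for an individual $h$. The first uses the
following condition on time windows.
\begin{enumerate}
\item[\textbf{(W)}] For all $\varepsilon,D>0$, $b\in(0,a)$ and $j_0\in\mathbb N$, there are
a continuity point $t_0\in(0,b)$ and numbers $\theta_j\in[0,2^{-j}]$, $j\ge j_0$, such that
$\sum_{j\ge j_0}(2^j\theta_j)^{1/2}\ge D$ and
\[
\ell_j\,\mu(J)\le\varepsilon\quad\text{for every interval }J\subset[t_0,t_0+\theta_j]
\text{ with }|J|\le2^{-j/2}\theta_j .
\]
\end{enumerate}

\begin{theorem}\label{pos}
Under \textbf{(H1)}--\textbf{(H3)} and \textbf{(W)}, system \eqref{sys} is controllable to
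trajectories.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Reduction, and splitting of the nonlinearity.

Fix $\zeta_0$ and $\bar\zeta$. We look for $\zeta=\bar\zeta+y$ with $y(a)=0$. The
nonlinearity in the equation for $y$ is
\[
\tilde\delta(t,x,y)=\delta(t,x,\bar\zeta(t,x)+y)-\delta(t,x,\bar\zeta(t,x)).
\]
By \textbf{(H2)} there is $C_1$ such that, for all $R\ge1$,
\begin{equation}\label{LR}
\mathcal L(R):=1+\sup_{t,x,\ 0<|y|\le R}\frac{|\tilde\delta(t,x,y)|}{|y|}
\le C_1\,\ell\big(\log(e+\|\bar\zeta\|_\infty+R)\big).
\end{equation}

Let $\mathcal C$ be the closed convex hull in $\X$ of
$\zeta_0-\bar\zeta(0)-g(\mathcal R_b)$. It is compact in $\X$ and bounded in $L^\infty$,
and $\eta=y(0)$ has to lie in it. Let $m_0=\mu(\{0\})$. For $t>0$, this atom only replaces
the initial value $\eta$ by
\[
\xi(\eta)=\eta+m_0\,\tilde\delta(0,\cdot,\eta).
\]
From now on we remove it from $\mu$. We fix $R\ge1$ with $\|\xi(\eta)\|_\infty\le R$ on
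$\mathcal C$.

Suppose that finitely many numbers $R_0,R_1,\dots\ge1$ satisfy $R_{k+1}\ge2R_k$, and put
$L_k=2\mathcal L(4R_k)$. We claim that
\begin{equation}\label{split}
\Big|\tilde\delta\Big(t,x,\sum_ky_k\Big)\Big|\le\sum_kL_k|y_k|
\qquad\text{whenever }|y_k|\le R_k\text{ for all }k .
\end{equation}
Indeed, let $y=\sum y_k$ and let $i$ be the first index with $|y|\le4R_i$. If $i>0$, then
$|y|>4R_{i-1}\ge2\sum_{k<i}|y_k|$. In all cases $|y|\le2\sum_{k\ge i}|y_k|$, and
\eqref{split} follows from $|\tilde\delta(t,x,y)|\le\mathcal L(4R_i)|y|$. This will let us
write the state as a sum of pieces, each with a potential suited to its own amplitude.

\textbf{Step 2:} Choice of the parameters.

Let $R_0=4R+4$. Choose $0<b<\min(1,a/3)$ such that $2b$ is a continuity point and
$L_0\mu([0,3b))\le\log2$. Let $C_0$ be the constant of Lemma~\ref{null} for $L_0$ and
$[2b,3b]$. Choose $\Omega'$ and $\varepsilon_1\in(0,1]$ so that
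\begin{equation}\label{small}
C_0\big(4R\,|\Omega\setminus\Omega'|^{1/2}+2\varepsilon_1|\Omega|^{1/2}\big)\le1 .
\end{equation}
Fix the corresponding $w_*$ and $r_*$, and an integer $q\ge2$ with $2^{q-1}\ge K+1$.

We apply \textbf{(W)} with $\varepsilon=\varepsilon_0/(2C_1)$ and with $j_0$ and $D$ large.
For $j\ge j_0$ put
\[
\lambda=2^{j-q},\qquad w=\min(w_*,2^{-q})\,(2^j\theta_j)^{1/2},\qquad\tau=w^2/\lambda .
\]
Then $w\le w_*$ and $\tau\le2^{-q}\theta_j$. Hence $2\tau\le\theta_j$ and
$\tau/\sqrt\lambda\le2^{-j/2}\theta_j$.

We discard the indices with $w\le1/\lambda$, which lowers $\sum w$ by at most
$2^{q+1-j_0}$. Of the others we keep finitely many, from one residue class modulo $q$. If
$D$ is large enough, we obtain $j_1<\dots<j_N$, with parameters $\lambda_k,w_k,\tau_k$,
such that
\[
j_{k+1}\ge j_k+q,\qquad w_k>1/\lambda_k,\qquad\sum_{k=1}^Nw_k>2r_* .
\]
After decreasing the $w_k$, and with them the $\tau_k$, slightly, we may assume that the
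times $t_k=t_0+2\tau_k$ are continuity points.

Put $R_k=\exp(2^{j_k-1})$ for $1\le k\le N$. If $j_0$ is large enough, then for these $k$
we have $\lambda_k\ge2^{j_0-q}$ above the threshold of Lemma~\ref{move}, $t_k<2b$,
$R_k\ge2R_{k-1}$, and
\begin{equation}\label{par}
\begin{gathered}
R_{k-1}\le e^{\lambda_k/2},\qquad2e^{2\sqrt{\lambda_k}+(K+1/2)\lambda_k}\le R_k,\\
L_k\le2C_1\ell_{j_k},\qquad\sum_{k=1}^Ne^{-\lambda_k/2}\le\frac{\varepsilon_1}2 .
\end{gathered}
\end{equation}
The third inequality comes from \eqref{LR}. Together with \textbf{(W)}, it shows that
Lemma~\ref{move} applies on $[t_0,t_k]$ to every potential bounded by $L_k$. In particular
$L_k\mu([t_0,t_k))\le2\sqrt{\lambda_k}$.

Finally let $R_{N+1}=6R_N$. Since $t_0$ is a continuity point, there is a continuity point
$t_{N+1}=t_0+\tau'\in(t_0,2b)$ with
\begin{equation}\label{last}
L_{N+1}\mu([t_0,t_{N+1}))\le\log2,\qquad
2^{2+n/2}R_Ne^{-w_*^2/(8\tau')}\le\varepsilon_1/2 .
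\end{equation}

\textbf{Step 3:} The linear problem.

Let $\|\xi\|_\infty\le R$ and $|V_k|\le L_k$ for $0\le k\le N+1$. Let $\Ev_k$ be the
evolution family of $V_k$. We construct a control $u$ and pieces $y_k$ with
$\|y_k\|_\infty\le R_k$ whose sum $y$ satisfies $y(a)=0$ and, for $t>0$,
\begin{equation}\label{lin}
y(t)=\Sg(t)\xi+\int_0^t\Sg(t-s)\one_\omega u(s)\,\dd s
+\int_{[0,t)}\Sg(t-s)\sum_kV_k(s)y_k(s)\,\dd\mu(s).
\end{equation}

Put $r_k=\frac12\sum_{k<i\le N}w_i$ and $f_0=\one_{\Omega'}\Ev_0(t_0,0)\xi$. Then $f_0$
vanishes outside $O_{r_0}$ and $\|f_0\|_\infty\le R_0$. For $k=1,\dots,N$ in turn, apply
Lemma~\ref{move} to $V_k$ and $f_{k-1}$. It gives $f_k$ vanishing outside $O_{r_k}$. Define
\[
y_k(t)=\one_{(t_0,t_k]}(t)\,\Ev_k(t,t_0)(f_{k-1}-f_k),\qquad e_k=y_k(t_k).
\]
By induction, \eqref{par} and \eqref{dom} give
\[
\|f_k\|_\infty\le e^{(K+1/2)\lambda_k}\le R_k,\qquad\|y_k\|_\infty\le R_k,\qquad
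\|e_k\|_\infty\le e^{-\lambda_k/2}.
\]

The last impulse $f_N$ vanishes outside $B(x_*,w_*)$, and an actual control can remove it
almost entirely. Let $z(t)=\Ev_{N+1}(t,t_0)f_N$ and
$u_1=-\one_{(t_0,t_{N+1})}\,z/\tau'$. Put
\[
y_{N+1}(t)=\one_{(t_0,t_{N+1}]}(t)\Big(z(t)+\int_{t_0}^t\Ev_{N+1}(t,s)\one_\omega
u_1(s)\,\dd s\Big).
\]
By \eqref{last}, $\|y_{N+1}\|_\infty\le6R_N$. Moreover
\[
e_{N+1}:=y_{N+1}(t_{N+1})
=\frac1{\tau'}\int_{t_0}^{t_{N+1}}\Ev_{N+1}(t_{N+1},s)\one_{\Omega\setminus\omega}\,
z(s)\,\dd s .
\]
So $\|e_{N+1}\|_\infty\le\varepsilon_1/2$ by \eqref{gauss}, \eqref{dom} and \eqref{last}.
Altogether $\sum_k\|e_k\|_\infty\le\varepsilon_1$.

The piece $y_0$ collects what is left. With $\Ev_0^+(t,s)=\Ev_0(t,s)$ for $t>s$ and
$\Ev_0^+(t,s)=0$ otherwise, set
\[
y_0(t)=\Ev_0^+(t,0)\xi-\Ev_0^+(t,t_0)f_0+\sum_{k=1}^{N+1}\Ev_0^+(t,t_k)e_k
+\int_0^t\Ev_0(t,s)\one_\omega u_0(s)\,\dd s,
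\]
where $u_0$ vanishes outside $(2b,3b)$. For $t>t_0$ the first two terms add up to
$\Ev_0(t,t_0)\one_{\Omega\setminus\Omega'}\Ev_0(t_0,0)\xi$. Hence $C_0\|y_0(2b)\|\le1$ by
\eqref{small}. Lemma~\ref{null} gives $u_0$ with $\|u_0\|_\infty\le1$ such that $y_0=0$ on
$[3b,a]$. Then $\|y_0\|_\infty\le4R+2\varepsilon_1+2b\le R_0$.

Each $y_k$ vanishes at $0$. Since $0,t_0,\dots,t_{N+1}$ are continuity points, its source
consists of $V_ky_k\,\dd\mu$, impulses at these times, and a control term if
$k\in\{0,N+1\}$. In the sum, the impulses at $t_0$ cancel, because
$-f_0+\sum_{k=1}^N(f_{k-1}-f_k)+f_N=0$. The impulse $-e_k$ of $y_k$ cancels the impulse
$e_k$ of $y_0$. This proves \eqref{lin} with $u=u_0+u_1$, and $y(a)=0$.

Let $m$ be the sum of $\mu$, Lebesgue measure on $I$, and unit masses at
$0,t_0,\dots,t_{N+1}$. Write
\[
\mathcal TF(t)=\int_{[0,t)}\Sg(t-s)F(s)\,\dd m(s).
\]
The construction gives $y_k=\mathcal TF_k$ with $\|F_k\|_\infty\le M$ and
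$\|u\|_\infty\le M$, where $M$ does not depend on $\xi$ or on the $V_k$.

\textbf{Step 4:} The fixed point.

If $F^i\to F$ weakly-$*$ in $L^\infty(m\otimes\dd x)$, then
\begin{equation}\label{comp}
\mathcal TF^i(t)\to\mathcal TF(t)\quad\text{in }\X\text{ for every }t\in I .
\end{equation}
Indeed, the integral over $[0,t-r)$ is the compact operator $\Sg(r)$ applied to a weakly
convergent sequence. The rest is $O(m([t-r,t)))$, which tends to $0$ with $r$.

Let $\mathcal K$ be the set of triples $(\eta,(V_k),(F_k))$, $0\le k\le N+1$, with
\[
\eta\in\mathcal C,\qquad\|V_k\|_{L^\infty(\mu\otimes\dd x)}\le L_k,\qquad
\|F_k\|_{L^\infty(m\otimes\dd x)}\le M,\qquad\|\mathcal TF_k\|_\infty\le R_k .
\]
We use the topology of $\X$ for $\eta$ and the weak-$*$ topologies for the other variables.
Then $\mathcal K$ is nonempty, convex, compact and metrizable. To a point of $\mathcal K$ we
associate $y_k=\mathcal TF_k$ and the function $y\in\mathcal R_b$ given by $y(0)=\eta$ and
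$y=\sum y_k$ on $(0,a]$. We map this point to the set of all
$(\eta',(V_k'),(F_k'))\in\mathcal K$ such that
\begin{enumerate}
\item[(a)] $\eta'=\zeta_0-\bar\zeta(0)-g(\bar\zeta+y)$;
\item[(b)] $\sum_kV_k'y_k=\tilde\delta(\cdot,\cdot,y)$ almost everywhere for
$\mu\otimes\dd x$;
\item[(c)] the pieces $y_k'=\mathcal TF_k'$ have a sum that vanishes at $a$ and satisfies
\eqref{lin} with $\xi(\eta)$, the potentials $V_k$, and some control $\|u\|_\infty\le M$.
\end{enumerate}
This set is convex. It is nonempty: Step~3 gives (c), and by \eqref{split} we can take in
(b)
\[
V_k'=L_k\operatorname{sign}(y_k)\,\frac{\tilde\delta(\cdot,\cdot,y)}{\sum_iL_i|y_i|},
\]
with the value $0$ where the denominator vanishes.

The graph is closed. Along a convergent sequence in it, \eqref{comp} shows that $y_k$ and
$y_k'$ converge in $\X$ at every time. Being bounded, they converge in
$L^2(\mu\otimes\dd x)$. So the products $V_k'y_k$ and $V_ky_k'$ converge weakly-$*$. A
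subsequence of the controls converges weakly-$*$ as well. By \textbf{(H3)} and the local
Lipschitz property of $\delta$, conditions (a)--(c) pass to the limit.

Lemma~\ref{kak} gives a fixed point. For it, (a)--(c) say that $\zeta=\bar\zeta+y$ is a mild
solution of \eqref{sys} with $\zeta(a)=\bar\zeta(a)$.
\end{proof}

The second criterion involves a series of the same form as in \textbf{(W)}.

\begin{theorem}\label{neg}
Assume \textbf{(H1)}, and let $\delta=\delta_\ell$ and $g=0$. Then \eqref{sys} has a unique
mild solution for all bounded $\zeta_0$ and $u$. Let $d_j$ be the greatest length of an open
subinterval of $(0,a)$ that contains no jump of $h$ of size at least $1/\ell_j$. If
\[
\sum_j(2^jd_j)^{1/2}<\infty
\]
and $\omega$ is not dense in $\Omega$, then some constant initial state cannot be steered to
$0$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Existence and uniqueness.

Let $Z=\|\zeta_0\|_\infty+a\|u\|_\infty$. The function $\delta_\ell(\min(z,Z))$ is bounded
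and Lipschitz, so Picard iteration for it converges, by the simplex bound used for
\eqref{dom}. As $\delta_\ell\le0$, the resulting solution satisfies $\zeta\le Z$ and so
solves \eqref{sys}. Every mild solution satisfies $\zeta\le Z$ too, which gives uniqueness.

\textbf{Step 2:} An upper bound independent of the control.

Take a ball $B(x_0,r)\Subset\Omega\setminus\overline\omega$ with $r\le1$, and assume
$\zeta_0\le0$. By \eqref{energy}, $\zeta$ is a bounded weak subsolution of the heat equation
in $(0,a)\times B(x_0,r)$, of class $L^2_tH^1_x$. The weak maximum principle, proved as usual
with Steklov averages, applies to it on any time interval $(s,t]$, with initial value
$\zeta(s^+)$.

If $\mu(\{s\})\ge1/\ell_j$, then
\begin{equation}\label{cap}
\zeta(s^+)=\zeta(s)+\mu(\{s\})\,\delta_\ell(\zeta(s))\le\exp(2^j).
\end{equation}
Indeed, the jump never increases $\zeta$, and it sends values above $\exp(2^j)$ to
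nonpositive values. The bound \eqref{cap} also holds at $s=0$. By the definition of $d_j$,
every $t\in(0,a]$ lies in $(s,s+d_j]$ for some $s$ satisfying \eqref{cap}.

Let $c=2n+4$ and $\varrho_j=r^2-(c+3)\sum_{i\ge j}(2^id_i)^{1/2}$. Fix $j_0$ with
$\varrho_{j_0}>0$ and $2^{j_0}\ge a$. For $j\ge j_0$ put
\[
B_j=\{|x-x_0|^2<\varrho_j\},\qquad M_j=\sup_{t\in I}\|\max(\zeta(t),0)\|_{L^\infty(B_j)}.
\]
With $\lambda=(2^j/d_j)^{1/2}\ge1$, the function
\[
\Psi(t,x)=\exp\big(\lambda(|x-x_0|^2-\varrho_{j+1})+c\lambda^2(t-s)\big)
\]
is a supersolution in $B_{j+1}$. It is at least $1$ on $\partial B_{j+1}$ for $t\ge s$. It is
at most $\exp(-3\cdot2^j)$ on $[s,s+d_j]\times B_j$. Comparing $\zeta$ with
$\exp(2^j)+M_{j+1}\Psi$, we obtain
\[
M_j\le\exp(2^j)+\exp(-3\cdot2^j)\,M_{j+1}.
\]
Since $\zeta$ is bounded, $M_j\le2\exp(2^j)$ for all large $j$. By downward induction this
holds for all $j\ge j_0$. So $\zeta\le M_*:=2\exp(2^{j_0})$ on $I\times B_{j_0}$, for every
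$u$ and every $\zeta_0\le0$.

\textbf{Step 3:} Conclusion.

Let $\phi$ be the first Dirichlet eigenfunction of $B_{j_0}$, with $\max\phi=1$ and
eigenvalue $\lambda_*$. Take $\zeta_0=-A$ with $A>M_*e^{\lambda_*a}$. Comparison in
$B_{j_0}$ gives $\zeta(a)\le M_*-Ae^{-\lambda_*a}\phi$ for every control. The right side is
negative near $x_0$, so $\zeta(a)\ne0$.
\end{proof}

It remains to see which growth rates make \textbf{(W)} hold for all $h$.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $c_j=(2^j/\ell_j)^{1/3}$. By monotonicity, \eqref{crit} is equivalent to
$\sum c_j=\infty$.

\textbf{(i)} By Theorem~\ref{pos}, it suffices to verify \textbf{(W)}. Let
$\varepsilon,D,b,j_0$ be given. Choose $j_*\ge\max(j_0,1)$ with
\begin{equation}\label{len}
\frac{\mu(I)}\varepsilon\sum_{j\ge j_*}j^62^{-j/2}\le\frac b4,
\end{equation}
and let $G=\{j\ge j_*:\ell_j\le j^62^j\}$. For $j\ge j_*$ outside $G$ we have $c_j<j^{-2}$.
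Hence $\sum_{j\in G}c_j=\infty$.

Call an interval $J$ \emph{$j$-heavy} if $|J|\le2^{-3j/2}$ and $\mu(J)>\varepsilon/\ell_j$.
For $j\in G$ in increasing order, choose a maximal family $\mathcal F_j$ of pairwise
disjoint $j$-heavy intervals that are disjoint from all intervals chosen earlier. Let $n_j$
be its cardinality. Disjointness gives
\[
\sum_{j\in G}\frac{n_j}{\ell_j}\le\frac{\mu(I)}\varepsilon .
\]
By \eqref{len} and the definition of $G$, the chosen intervals have total length at most
$b/4$. Put $N_j=1+\sum_{i\in G,\,i\le j}n_i$. Since $\sum_{j\ge i}1/\ell_j\le2/\ell_i$, we
have $\sum_{j\in G}N_j/\ell_j<\infty$. H\"older's inequality
\[
\sum_{j\in G}c_j\le\Big(\sum_{j\in G}\Big(\frac{2^j}{N_j}\Big)^{1/2}\Big)^{2/3}
\Big(\sum_{j\in G}\frac{N_j}{\ell_j}\Big)^{1/3}
\]
shows that the numbers $\vartheta_j=\min\big(2^{-j},b/(4N_j)\big)$ satisfy
$\sum_{j\in G}(2^j\vartheta_j)^{1/2}=\infty$.

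Let $A_j$ be the set of $t\in(0,b)$ such that $[t,t+\vartheta_j]$ meets no interval of
$\bigcup_{i\le j}\mathcal F_i$. Then $|A_j|\ge b-b/4-N_j\vartheta_j\ge b/2$. For
$t\in A_j$, the window $[t,t+\vartheta_j]$ contains no $j$-heavy interval, by maximality. The
function
\[
\sum_{j\in G}(2^j\vartheta_j)^{1/2}\,\one_{A_j}
\]
has infinite integral over $(0,b)$. It therefore exceeds $D$ on a set of positive measure,
and in particular at some continuity point $t_0$. Take $\theta_j=\vartheta_j$ if $j\in G$ and
$t_0\in A_j$, and $\theta_j=0$ otherwise. Since $2^{-j/2}\theta_j\le2^{-3j/2}$, this proves
\textbf{(W)}.

\textbf{(ii)} Now $\sum c_j<\infty$. For $j\ge1$ let $n_j=\lceil2^j/c_j^2\rceil$, and place
a mass $1/\ell_j$ at each point $ia/n_j$, $0\le i<n_j$. The total mass is at most
$\sum(c_j+1/\ell_j)<\infty$, so these masses define a pure jump function $h$. For it,
$d_j\le a/n_j$, and so $(2^jd_j)^{1/2}\le\sqrt a\,c_j$. Theorem~\ref{neg} applies.
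\end{proof}

\section{Example}\label{s4}

Let $a=1$ and let $\omega$ be not dense in $\Omega$. Call a function $\ell$ satisfying
\textbf{(H1)} \emph{admissible} for $h$ if \eqref{sys} is controllable to trajectories for all
$\delta,g$ satisfying \textbf{(H2)} and \textbf{(H3)}.

\begin{enumerate}
\item[(a)] \emph{All driving functions.} By Theorem~\ref{main},
$\ell(s)=s\log^\gamma(es)$ with $\gamma\ge0$ is admissible for every $h$ if and only if
$\gamma\le3$.

\item[(b)] \emph{Dense dyadic jumps.} Fix $p>1$. Let $h_p$ be the pure jump function with a
jump $2^{-pk}$ at each odd multiple of $2^{-k}$ in $(0,1)$, for $k\ge1$. We claim that $\ell$
is admissible for $h_p$ if and only if
\begin{equation}\label{hp}
\int_1^\infty\frac{\dd s}{s^{1/2}\,\ell(s)^{1/(2p)}}=\infty,
\end{equation}
that is, $\sum_j(2^j\ell_j^{-1/p})^{1/2}=\infty$.

The jumps of size at least $1/\ell_j$ fill a dyadic grid, so $d_j\le2\ell_j^{-1/p}$. Thus
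\eqref{hp} is necessary, by Theorem~\ref{neg}.

Conversely, take $t_0=2^{-i}/3<b$. For $k\ge i$, the window $[t_0,t_0+2^{-k-2}]$ lies in an
open dyadic interval of length $2^{-k}$, whose mass is $C_p2^{-pk}$. For large $j$, let
$k(j)\ge i$ be the least $k$ with $C_p2^{-pk}\le\varepsilon/\ell_j$. Put
$\theta_j=\min(2^{-j},2^{-k(j)-2})$ for these $j$, and $\theta_j=0$ for the others. Since
$2^{-k(j)}$ is comparable to $\ell_j^{-1/p}$, condition \eqref{hp} implies \textbf{(W)}, and
Theorem~\ref{pos} applies.

In particular, $\ell(s)=s^\beta$ with $\beta\ge1$ is admissible for $h_p$ exactly when
$\beta\le p$. So every number $p>1$ is the critical logarithmic exponent of some measure
driven heat equation.

\item[(c)] \emph{Lebesgue measure.} For $h(t)=t$, take
$\theta_j=\min(2^{-j},\varepsilon2^{j/2}/\ell_j)$. Then \textbf{(W)} holds as soon as
$\int_1^\infty s^{-1/4}\ell(s)^{-1/2}\dd s=\infty$. Theorem~\ref{pos} thus covers the range of
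\cite{FZ} and extends it to the growth $|z|\log^{3/2}|z|\,(\log\log|z|)^2$, with no sign or
structure condition on $\delta$. We do not claim that this is optimal for $h(t)=t$. For model
nonlinearities, \cite{New1,New2} go further.
\end{enumerate}

\section{Conclusion}

For the heat equation with a pointwise measure driven nonlinearity, controllability to
trajectories requires no smallness of the driving measure. Among the growth functions
satisfying \textbf{(H1)}, condition \eqref{crit} describes exactly those that are admissible
for every driving function when the control region is not dense. Our counterexample uses
jumps, and we do not know the threshold in the class of continuous $h$. A necessary and
sufficient condition for each individual $h$, and the extension to diffusion coefficients
depending on $x$, also remain open.

\begin{thebibliography}{99}

\bibitem{Bar} V.~Barbu, Exact controllability of the superlinear heat equation,
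\emph{Appl. Math. Optim.} 42 (2000), 73--89.

\bibitem{CS} Y.~Cao and J.~Sun, Controllability of measure driven evolution systems with
nonlocal conditions, \emph{Appl. Math. Comput.} 299 (2017), 119--126.

\bibitem{Esc} L.~Escauriaza, Carleman inequalities and the heat operator,
\emph{Duke Math. J.} 104 (2000), 113--127.

\bibitem{EFV} L.~Escauriaza, F.~J.~Fern\'andez and S.~Vessella, Doubling properties of
caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.

\bibitem{EV} L.~Escauriaza and L.~Vega, Carleman inequalities and the heat operator II,
\emph{Indiana Univ. Math. J.} 50 (2001), 1149--1169.

\bibitem{FG} E.~Fern\'andez-Cara and S.~Guerrero, Global Carleman inequalities for parabolic
systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006),
1395--1446.

\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, Null and approximate controllability for
weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non
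Lin\'eaire} 17 (2000), 583--616.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of Evolution
Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Gli} I.~L.~Glicksberg, A further generalization of the Kakutani fixed point theorem,
with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952),
170--174.

\bibitem{GI} S.~Guerrero and O.~Yu.~Imanuvilov, Remarks on non controllability of the heat
equation with memory, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 288--300.

\bibitem{Kel} J.~B.~Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.}
10 (1957), 503--510.

\bibitem{KT} H.~Koch and D.~Tataru, Carleman estimates and unique continuation for second
order parabolic equations with nonsmooth coefficients, \emph{Comm. Partial Differential
Equations} 34 (2009), 305--366.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur,
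\emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Mil} L.~Miller, A direct Lebeau--Robbiano strategy for the observability of
heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{NLND} M.~Niang, M.~P.~Ly, A.~A.~Ndiaye and M.~A.~Diop, Controllability of
nonautonomous measure driven integrodifferential evolution equations with nonlocal
conditions, arXiv:2602.09212.

\bibitem{Oss} R.~Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7
(1957), 1641--1647.

\bibitem{PW} K.~D.~Phung and G.~Wang, An observability estimate for parabolic equations from
a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013),
681--703.

\bibitem{PWX} K.~D.~Phung, G.~Wang and Y.~Xu, Impulse output rapid stabilization for heat
equations, \emph{J. Differential Equations} 263 (2017), 5012--5041.

\bibitem{Poon} C.-C.~Poon, Unique continuation for parabolic equations, \emph{Comm. Partial
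Differential Equations} 21 (1996), 521--539.

\bibitem{Tri} R.~Triggiani, A note on the lack of exact controllability for mild solutions in
Banach spaces, \emph{SIAM J. Control Optim.} 15 (1977), 407--411.

\bibitem{New1} \emph{Small-time global null-controllability of slightly superlinear heat
equations beyond the $3/2$-barrier}, preprint, arXiv:2612.28706.

\bibitem{New2} \emph{Null controllability of the semilinear heat equation at the critical
logarithmic growth}, preprint, arXiv:2612.49259.

\end{thebibliography}

\end{document}
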